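\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\let\bar\overline

\title{A dimensional obstruction to nestedness\\ in hedonic pricing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hedonic pricing problem is to minimize the sum of the optimal transport costs from two fixed measures, of dimensions $m_1,m_2>n$, to a free measure of dimension $n$. For $n=1$, Nenna and Pass solved it almost explicitly under a nestedness condition. We show that the dimensions can rule nestedness out. Assume that the densities are bounded above and below, that the costs satisfy a curvature condition, and that the domains are $C^2$, the second having quadratic contact with the level sets of its marginal cost. Then a minimizer supported in the interior of the space of goods can be nested on both sides only if $m_2\le 2m_1+n$. Nested examples exist for all dimensions satisfying this inequality. The main tool is a sharp lower bound on the mass that a nested target gives to small balls.

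For $n=1$ and $2\le m_1\le m_2$ we also treat costs without the curvature condition, assuming that their sum is uniformly convex in the good, with interior minima. If $m_2>2m_1+1$, the hedonically nested pairs of costs are nowhere dense, on any $C^2$ domains. If $m_2\le 2m_1+1$, they contain a non-empty open set, provided the domains are uniformly convex and the densities continuous.
\end{abstract}

\tableofcontents

\section{Introduction}

We study the variational problem
\begin{equation}\label{eq:hedonic}
\min_{\nu\in\mathcal P(\bar Y)}\ \sum_{i=1}^N\T_{c_i}(\mu_i,\nu),
\qquad
\T_c(\mu,\nu):=\min_{\gamma\in\Pi(\mu,\nu)}\int c(x,y)\,d\gamma(x,y).
\end{equation}
The $\mu_i$ are given probability measures on domains $X_i\subset\R^{m_i}$, the unknown $\nu$ lives on the closure of a domain $Y\subset\R^n$, and $\Pi(\mu,\nu)$ is the set of couplings. For $N=2$, a minimizer is the distribution of the goods traded in a hedonic market with buyers $\mu_1$ and sellers $\mu_2$ \cite{CMN,Ekeland}. Larger $N$ corresponds to matching for teams \cite{CE}. We are concerned with the case $m_i>n$, in which agents have more characteristics than goods do.

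Transport to a lower dimensional target is simplest when it is \emph{nested}. This notion is due to Chiappori, McCann and Pass \cite{CMP} for $n=1$, and to McCann and Pass \cite{MP} in general. It requires the agents who choose a good $y$ to form an entire level set of $D_yc(\cdot,y)$, and it reduces the transport problem to a local differential equation.

Nenna and Pass \cite{NP} proved that minimizers of several variational problems are nested. For \eqref{eq:hedonic} with $n=1$ and $N=2$ they introduced \emph{hedonic nestedness}, a condition under which both transport problems are nested and $\nu$ can be computed one good at a time. They gave a differential criterion for it. They also observed that it survives small perturbations of an index cost when the two sides of the market start with the same cost and the same measure. Numerical methods based on nestedness appear in \cite{NPnote}, and a theory for finite targets in \cite{AOP}.

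In the negative direction, it is known that a cost which gives continuous or nested solutions for all marginals must essentially be of index form \cite{Pass,CMP}. Those results are proved by choosing unfavourable marginals, and they leave open that well chosen populations always give a nested solution of \eqref{eq:hedonic}. The obstruction found here applies to all densities that are bounded above and below. To our knowledge, no restriction of this kind on the dimensions has been observed before.

The mechanism is easiest to see for $n=1$. The sellers of the goods within distance $r$ of the lowest traded quality form a cap of height $O(r)$ in $X_2$, whose mass is $O(r^{(m_2+1)/2})$. Over the same range of goods, the buyers' level sets turn through an angle of order $r$. To do so without crossing inside a smooth domain, they must sweep out a mass of order at least $r^{m_1+1}$. Since supply equals demand, $m_2\le 2m_1+1$.

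\paragraph{Main results.}
All costs are $C^3$, twisted and non-degenerate, and all source densities lie between two positive constants. A cost is \emph{curved} if it satisfies Definition \ref{def:curved}; the squared distance to a point of a spherical cap or of a paraboloid is an example. We prove the following.
\begin{itemize}
\item Theorem \ref{thm:mass} is a lower bound for nested models. If the cost is curved and $X\subset\R^m$ is of class $C^{1,\alpha}$, then $\nu(B_r(y))\ge\theta r^{n+m/\alpha}$ for $y\in\spt\nu$ and $r\le1$, with $\theta>0$ independent of $\nu$. The exponent is sharp. Under the same hypotheses, Corollary \ref{cor:congestion} shows that minimizers with congestion $\int\bar\nu^p$ can be nested and have a vanishing density exactly when $p\ge1+\alpha/m$.

\item Theorem \ref{thm:dim} concerns minimizers of \eqref{eq:hedonic} with $\spt\nu\subset Y$. Suppose that $c_1,c_2$ are curved, $X_1$ is $C^{1,\alpha}$, and $X_2$ has quadratic contact (Definition \ref{def:contact}). If both transport problems are nested, then
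\[
m_2\le n+2m_1/\alpha .
\]
For $C^2$ domains this reads $m_2\le2m_1+n$.

\item Corollary \ref{cor:disc} concerns costs which are affine in the type, with $c_1$ curved, $c_2$ satisfying a single crossing condition, $X_1$ convex and $C^2$, and $X_2$ uniformly convex. If $\spt\nu\subset Y$ and $m_2>2m_1+n$, the buyers' optimal map is discontinuous.

\item Theorem \ref{thm:sharp} constructs a market satisfying all hypotheses of Theorem \ref{thm:dim} whenever $m_2\le n+2m_1/\alpha$. In the extreme case $m_2=2m_1+n$, both domains are balls and the data are real analytic.

\item Theorem \ref{thm:generic} treats $n=1$ and $2\le m_1\le m_2$, with $C^2$ domains and no curvature condition. Consider pairs of costs whose sum is uniformly convex in $y$, with interior minima. If $m_2>2m_1+1$, the hedonically nested pairs are nowhere dense. If $m_2\le2m_1+1$, the domains are uniformly convex and the densities are continuous, they have non-empty interior. This determines the dimensions to which the perturbation result of \cite{NP} can be extended.
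\end{itemize}

\paragraph{Organization of the paper.}
Section \ref{sec:ot} fixes the setting and proves the lower bound on nested targets. Section \ref{sec:hedonic} applies it to \eqref{eq:hedonic} and contains the matching examples. Section \ref{sec:oned} deals with one dimensional goods.

\section{Nested transport between unequal dimensions}\label{sec:ot}

Throughout, $Y\subset\R^n$ is bounded, open and convex. Every source $(X,\mu,c)$ satisfies the following assumptions.
\begin{itemize}
\item $X\subset\R^m$, with $m>n$, is bounded and connected. Moreover $X=\{\rho>0\}$ for some $\rho\in C^1(\R^m)$ with $D\rho\ne0$ on $\{\rho=0\}$.
\item $\mu=\bar\mu\,dx$, and $\bar\mu$ lies between two positive constants on $X$.
\item $c\in C^3(\R^m\times\R^n)$. For $x\in\bar X$ the map $D_xc(x,\cdot)$ is injective on $\bar Y$ (\emph{twist}), and $D^2_{xy}c$ has rank $n$ on $\bar X\times\bar Y$ (\emph{non-degeneracy}).
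\end{itemize}
We say that $X$ is of class $C^{1,\alpha}$, $0<\alpha\le1$, or of class $C^2$, if $\rho$ can be chosen locally in that class. It is \emph{uniformly convex} if it is convex and $C^2$, with positive principal curvatures. The letter $C$ denotes positive constants that may change from line to line.

We recall some standard facts \cite{Santambrogio,NP}. For each $\nu\in\mathcal P(\bar Y)$ there is an optimal map $T$, unique up to null sets. There are also Lipschitz Kantorovich potentials, unique up to an additive constant, with
\[
u(x)=\min_{y\in\bar Y}\,[c(x,y)-v(y)],\qquad v(y)=\min_{x\in\bar X}\,[c(x,y)-u(x)].
\]
The contact set $\Gamma:=\{(x,y)\in\bar X\times\bar Y: u(x)+v(y)=c(x,y)\}$ is compact, and contains $(x,T(x))$ for almost every $x$. By approximation, every $x\in\bar X$ has a partner $y\in\spt\nu$ with $(x,y)\in\Gamma$. We write
\[
X_=(y,p):=\{x\in X: D_yc(x,y)=p\}.
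\]
The next definition is the generalized nestedness condition of \cite{MP} and \cite[Definition 1]{NP}.

\begin{definition}
The model $(c,\mu,\nu)$ is \emph{nested} if, at $\nu$ almost every $y$, the potential $v$ is differentiable and
\begin{equation}\label{eq:nested}
\{x\in X:(x,y)\in\Gamma\}=X_=(y,Dv(y))=:L_y .
\end{equation}
\end{definition}

In a nested model, call $x\in X$ \emph{regular} if $y=T(x)$ belongs to $\spt\nu$, satisfies \eqref{eq:nested}, and has $x\in L_y$. Regular points have full measure. Hence they are dense in $X$, and the set $G$ of their images is dense in $\spt\nu$.

We will use charts adapted to the level sets. Let $P_{x,y}$ be the orthogonal projection of $\R^m$ onto the tangent space at $x$ of the level set of $D_yc(\cdot,y)$. For $(\xi,y)\in\bar X\times\bar Y$, consider the map
\[
x\mapsto\big(D_yc(x,y)-D_yc(\xi,y),\,P_{\xi,y}(x-\xi)\big).
\]
By non-degeneracy and compactness, it has a $C^2$ local inverse $\Phi=\Phi_{\xi,y}$ on a product of balls $B^n_{r_0}\times B^{m-n}_{r_0}$. Thus
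\begin{equation}\label{eq:chart}
\Phi(0,0)=\xi,\qquad D_yc(\Phi(q,z),y)=D_yc(\xi,y)+q .
\end{equation}
There is a constant $\Lambda$ which bounds $|D\Phi|$, $|D^2\Phi|$ and the Lipschitz constant of $\Phi^{-1}$. Both $r_0$ and $\Lambda$ are independent of $(\xi,y)$.

\subsection{Curved costs}

For an index cost, such as $|y-I(x)|^2$ with $I$ affine, every absolutely continuous target is nested. A lower bound on $\nu$ therefore needs a hypothesis which makes the level sets turn as $y$ varies. Ours is a quantitative form of the enhanced twist condition in \cite{MP}.

\begin{definition}\label{def:curved}
The cost $c$ is \emph{curved} if there is $\kappa>0$ such that
\[
\big|P_{x,y}\big(D_xc(x,y')-D_xc(x,y)\big)\big|\ge\kappa|y'-y|^2
\qquad\text{for all }x\in\bar X,\ y,y'\in\bar Y .
\]
\end{definition}

\begin{example}\label{ex:curved}
Call $c$ \emph{affine} if $c(x,y)=V(y)-x\cdot\phi(y)$. Up to a function of $x$, this includes $\frac12|x-\phi(y)|^2$. The left hand side in Definition \ref{def:curved} is then the distance from $\phi(y')$ to the affine tangent space of the image of $\phi$ at $\phi(y)$.

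If $\phi$ embeds $\bar Y$ in the unit sphere of $\R^{n+1}\times\{0\}$, this distance is $\frac12|\phi(y')-\phi(y)|^2$. If $\phi(y)=(y,-\frac12|y|^2,0)$, it is $\frac12|y'-y|^2(1+|y|^2)^{-1/2}$. Both costs are thus curved. For $m=2$ and $n=1$ they are, up to the order of the coordinates, the cost in the quarter disk example of \cite{NP} and the buyers' cost in the hedonic example there.
\end{example}

The next lemma says that disjoint level sets turn slowly away from their ends. It parallels the Lipschitz estimate for the directions of transport rays in Monge's problem \cite{CFM}.

\begin{lemma}\label{lem:cross}
Let $c$ be curved and $(c,\mu,\nu)$ nested. Let $y\in G$, $x\in L_y$ and $\delta>0$. Suppose that no path in $\bar{L_y}$ of length at most $\delta$ joins $x$ to $\partial X$. Then
\[
|y'-y|\le\frac{C}{\delta}\,|x'-x|\qquad\text{for all }(x',y')\in\Gamma,
\]
where $C$ depends only on $c$, $X$ and $Y$. Consequently $\Gamma\cap(X\times\bar Y)$ is the graph of a continuous map.
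\end{lemma}

\begin{proof}
Assume $y'\neq y$ and set $h(w)=[c(w,y')-v(y')]-[c(w,y)-v(y)]$. Then $h\ge0$ on $L_y$ by \eqref{eq:nested}, while $h(x')\le0$. Since $|Dh|\le C|y'-y|$ on the convex hull of $\bar X$,
\[
h(x)\le C|y'-y|\,|x'-x| .
\]
The gradient of $h$ along the manifold $L_y$ has length at least $\kappa|y'-y|^2$. Follow the unit speed curve of steepest descent of $h|_{L_y}$ from $x$. As $L_y$ is closed in $X$, this curve can only stop by reaching $\partial X$, so it exists up to time $\delta$. Since $h\ge0$ at its endpoint, $h(x)\ge\kappa\delta|y'-y|^2$. The two bounds on $h(x)$ give the estimate.

Now let $(x_0,y_0)\in\Gamma$ with $x_0\in X$. Take regular points $x_j\to x_0$ and $\delta=\frac12\dist(x_0,\partial X)$. The estimate at $x_j$ gives first $T(x_j)\to y_0$, and then $|y'-y_0|\le C|x'-x_0|/\delta$ for all $(x',y')\in\Gamma$. This proves the last assertion.
\end{proof}

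\subsection{A necessary condition for nestedness}

For $n=1$, a sufficiently large lower bound on the density of $\nu$ implies nestedness \cite[Corollary 4]{NP}. The following converse bound holds for every $n$.

\begin{theorem}\label{thm:mass}
Let $c$ be curved and $X$ of class $C^{1,\alpha}$. There is $\theta>0$, depending only on $c$, $X$, $Y$, $\alpha$ and $\inf\bar\mu$, such that every nested model $(c,\mu,\nu)$ satisfies
\[
\nu(B_r(y))\ge\theta\,r^{\,n+m/\alpha}\qquad\text{for all }y\in\spt\nu,\ 0<r\le1 .
\]
\end{theorem}

\begin{proof}
For $y\in G$, the maximum of $\rho$ on $\bar{L_y}$ is positive, so it is attained at a point $\xi(y)\in L_y$. Set
\[
\ell(y):=\rho(\xi(y))^{1/(1+\alpha)} .
\]

\emph{Step 1: a deep level set has much mass around it.} Let $\Phi=\Phi_{\xi(y),y}$. The function $\rho\circ\Phi$ is bounded in $C^{1,\alpha}$, uniformly in $y$. Its $z$-gradient vanishes at the origin, by the choice of $\xi(y)$. Hence
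\[
\rho(\Phi(q,z))\ge\ell(y)^{1+\alpha}-C\big(|q|+|z|^{1+\alpha}\big).
\]
As $\ell$ is bounded, there is a constant $a>0$ such that $\Phi(q,z)$ is defined and lies in $X$ whenever
\[
0<s\le\ell(y),\qquad |q|\le as^{1+\alpha},\qquad |z|\le2as .
\]
If $|z|\le as$, a path in $\bar{L_y}$ which starts at $\Phi(0,z)$ and has length at most $as/\Lambda$ stays in $\Phi(\{0\}\times\bar B_{2as})\subset X$. Lemma \ref{lem:cross} gives
\begin{equation}\label{eq:lip}
|y'-y|\le\frac Cs\,|x'-\Phi(0,z)|\qquad\text{for }(x',y')\in\Gamma,\ |z|\le as .
\end{equation}
Apply this to $x'=\Phi(q,z)$ with $|q|\le as^{1+\alpha}$ and $|z|\le as$. Almost all these points are sent to within $Cs^\alpha$ of $y$. They fill a volume at least $C^{-1}s^{(1+\alpha)n}s^{m-n}$. Therefore
\begin{equation}\label{eq:deep}
\nu\big(B_{Cs^\alpha}(y)\big)\ge C^{-1}s^{m+\alpha n}\qquad\text{for }y\in G,\ 0<s\le\ell(y).
\end{equation}

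\emph{Step 2: a shallow level set has a deeper neighbour.} We claim that there is $s_0>0$ such that, for each $y\in G$ with $\ell(y)\le s_0$, some $y'\in G$ satisfies
\begin{equation}\label{eq:double}
\ell(y')\ge2\ell(y),\qquad |y'-y|\le C\ell(y)^\alpha .
\end{equation}
Near $\partial X$, the gradient $D\rho$ is uniformly continuous and bounded away from zero. Hence, if $s_0$ is small, moving from $\xi(y)$ a distance $C\ell(y)^{1+\alpha}$ in the direction $D\rho(\xi(y))$ leads to a point where $\rho>(2\ell(y))^{1+\alpha}$. By density, there is a regular point $x'$ with
\[
\rho(x')>(2\ell(y))^{1+\alpha},\qquad |x'-\xi(y)|\le C\ell(y)^{1+\alpha}.
\]
Put $y'=T(x')$. The first inequality in \eqref{eq:double} holds because $x'\in L_{y'}$. The second is \eqref{eq:lip} with $z=0$ and $s=\ell(y)$.

\emph{Step 3: iteration.} Let $y\in\spt\nu$ and $0<s\le s_0$. Choose $y_0\in G$ with $|y_0-y|\le s^\alpha$. Apply Step 2 repeatedly to obtain $y_1,y_2,\dots$, and stop at the first $J\ge0$ with $\ell(y_J)\ge s$. Since $\ell$ at least doubles at each step,
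\[
|y_J-y_0|\le C\sum_{j<J}\ell(y_j)^\alpha\le\frac{Cs^\alpha}{1-2^{-\alpha}} .
\]
Now \eqref{eq:deep} at $y_J$ gives $\nu(B_{Cs^\alpha}(y))\ge C^{-1}s^{m+\alpha n}$. This is the assertion for small $r$. Decreasing $\theta$ gives it for all $r\le1$.
\end{proof}

Equality in the exponent occurs when all level sets pass through one boundary point. The next example uses the radial map familiar from \cite{CMP,MP}, on a domain chosen for this purpose.

\begin{example}\label{ex:pencil}
Let $\beta>0$ and $Y=B_2(0)\subset\R^n$. Write $x=(\hat x,b)\in\R^{n+1}\times\R^{m-n-1}$ and set
\[
X=\{x:|x|^{1+\beta}<x\cdot e_{n+1}\},\qquad
\omega(y)=\frac{(2y,\,1-|y|^2)}{1+|y|^2},\qquad
c(x,y)=-\hat x\cdot\omega(y).
\]
The cost is curved by Example \ref{ex:curved}. The function $x\cdot e_{n+1}-|x|^{1+\beta}$ is concave with a positive maximum, so it has no critical point on its zero set. Thus $X$ is convex, of class $C^{1,\beta}$ if $\beta\le1$ and of class $C^2$ if $\beta\ge1$. For $\beta=1$ it is a ball.

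Let $\mu$ be uniform on $X$. For $x\in X$, the unique minimizer of $c(x,\cdot)$ is
\[
T(x)=\omega^{-1}(\hat x/|\hat x|)\in B_1(0).
\]
Put $\nu=T_\#\mu$. Then $T$ is optimal, with potentials $u(x)=-|\hat x|$ and $v=0$. For $|y|<1$, the set $X_=(y,0)$ consists of the $x\in X$ with $\hat x\in\R\,\omega(y)$. Both $\hat x$ and $\omega(y)$ have positive last coordinate, so this set is $T^{-1}(y)$. Hence the model is nested.

To compute $\nu$, write $\hat x=t\omega$ with $t>0$ and $|\omega|=1$, and put $\sigma=\omega\cdot e_{n+1}$. With respect to surface measure, the density of $\omega$ is proportional to
\[
\int_{\{(t^2+|b|^2)^{(1+\beta)/2}<t\sigma\}}t^n\,dt\,db .
\]
Rescaling $(t,b)$ by $\sigma^{1/\beta}$ shows that this is a constant multiple of $\sigma_+^{m/\beta}$. The Jacobian of $y\mapsto\omega(y)$ is $2^n(1+|y|^2)^{-n}$, so
\begin{equation}\label{eq:pencil}
\bar\nu(y)=C_0\,(1-|y|^2)_+^{m/\beta}\,(1+|y|^2)^{-n-m/\beta}.
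\end{equation}
For $|y|=1$ we get $\nu(B_r(y))\le Cr^{n+m/\beta}$. The choice $\beta=\alpha$ shows that the exponent in Theorem \ref{thm:mass} cannot be lowered.
\end{example}

\subsection{Power law congestion}

The congestion terms $\int f(\bar\nu)$ treated in \cite[Theorem 11]{NP} satisfy $f'(0^+)=-\infty$, which forces the minimizer to be positive. Power laws allow it to vanish, and Theorem \ref{thm:mass} shows when this is compatible with nestedness.

\begin{corollary}\label{cor:congestion}
Let $c$ be curved, $X$ of class $C^{1,\alpha}$, and $p>1$. Let $\nu$ minimize $\T_c(\mu,\nu)+\frac1p\int_Y\bar\nu^p\,dy$. If $(c,\mu,\nu)$ is nested and the continuous density $\bar\nu$ vanishes somewhere in $\bar Y$, then $p\ge1+\alpha/m$. Every such $p$ occurs.
\end{corollary}

\begin{proof}
The first variation of $\T_c(\mu,\cdot)$ at $\nu$ is the potential $v$ \cite{BC}. The optimality condition is therefore $\bar\nu^{p-1}=(\lambda-v)_+$ for a constant $\lambda$. If $\bar\nu$ vanishes somewhere, then by connectedness $v(y_0)=\lambda$ for some $y_0\in\spt\nu$. As $v$ is Lipschitz, $\nu(B_r(y_0))\le Cr^{n+1/(p-1)}$. Theorem \ref{thm:mass} gives $1/(p-1)\le m/\alpha$.

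Conversely, take Example \ref{ex:pencil} with $\beta=m(p-1)\ge\alpha$. By \eqref{eq:pencil}, $\bar\nu^{p-1}=(-V)_+$ for a smooth function $V$. Then $\nu$ minimizes $\T_c(\mu,\cdot)$, and $\bar\nu(y)$ minimizes $t\mapsto V(y)t+t^p/p$ on $[0,\infty)$ for each $y$. So $\nu$ is the minimizer for the cost $c+V$. Adding $V$ affects neither curvature nor nestedness.
\end{proof}

\section{Hedonic pricing problems}\label{sec:hedonic}

Let $\nu$ minimize \eqref{eq:hedonic}, with $N\ge2$, and set $S=\spt\nu$. We attach an index $i$ to the objects belonging to $(c_i,\mu_i,\nu)$.

By the duality theorem of Carlier and Ekeland \cite{CE}, there are continuous functions $\varphi_i$ on $\bar Y$, with $\sum_i\varphi_i=0$, such that the minimum in \eqref{eq:hedonic} equals $\sum_i\int u_i\,d\mu_i$, where $u_i(x)=\min_y[c_i(x,y)-\varphi_i(y)]$. Each pair $(u_i,\varphi_i)$ then solves the dual of $\T_{c_i}(\mu_i,\nu)$. The corresponding potential satisfies $v_i\ge\varphi_i$, with equality on $S$. Hence
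\begin{equation}\label{eq:opt}
\sum_iv_i\ge0\ \text{ on }\bar Y,\qquad \sum_iv_i=0\ \text{ on }S .
\end{equation}
In particular, if $y\in S$ and $(x_i,y)\in\Gamma_i$ for all $i$, then $y$ minimizes $\sum_ic_i(x_i,\cdot)$ on $\bar Y$.

We call $\nu$ an \emph{interior minimizer} if $S\subset Y$. This is automatic when no function $\sum_ic_i(x_i,\cdot)$, with $x_i\in\bar X_i$, attains its minimum on $\partial Y$.

\subsection{Marginal prices}

The first lemma is an instance of a standard fact about a semi-concave function touched from below by a semi-convex one; see \cite[Appendix A]{FF}.

\begin{lemma}\label{lem:price}
For an interior minimizer there are Lipschitz maps $p_i:S\to\R^n$ such that
\begin{align}
&D_yc_i(x,y)=p_i(y) &&\text{if }y\in S,\ (x,y)\in\Gamma_i,\label{eq:foc}\\
&|v_i(y')-v_i(y)-p_i(y)\cdot(y'-y)|\le C|y'-y|^2 &&\text{if }y\in S,\ y'\in\bar Y.\label{eq:taylor}
\end{align}
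\end{lemma}

\begin{proof}
Fix $y\in S$ and choose $x_i$ with $(x_i,y)\in\Gamma_i$. As $y$ is an interior minimum, $\sum_iD_yc_i(x_i,y)=0$. Changing one $x_i$ at a time shows that $p_i(y):=D_yc_i(x_i,y)$ does not depend on the choice. This is \eqref{eq:foc}.

Since $v_i\le c_i(x_i,\cdot)-u_i(x_i)$ with equality at $y$, each of the $N$ expressions inside the absolute value in \eqref{eq:taylor} is at most $C|y'-y|^2$. Their sum is non-negative by \eqref{eq:opt}, and \eqref{eq:taylor} follows.

Let $y,y'\in S$ with $r=|y'-y|<\dist(S,\partial Y)$, and put $y''=y'+re$ for a unit vector $e$. Applying \eqref{eq:taylor} to the pairs $(y,y')$, $(y,y'')$ and $(y',y'')$ gives $|(p_i(y')-p_i(y))\cdot re|\le Cr^2$. Since $p_i$ is also bounded, it is Lipschitz.
\end{proof}

The next proof adapts that of \cite[Theorem 4]{MP}, with invariance of domain in place of the submersion theorem.

\begin{lemma}\label{lem:open}
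Let $\nu$ be an interior minimizer, and suppose that $T_i$ is continuous on $X_i$. Then $T_i(X_i)$ lies in the interior of $S$. If moreover all the sets $X^i_=(y,p)$ are connected, then $(c_i,\mu_i,\nu)$ is nested.
\end{lemma}

\begin{proof}
We drop the index. By continuity, $T(x)\in S$ and $(x,T(x))\in\Gamma$ for every $x\in X$. Fix $\xi\in X$, and put $y_0=T(\xi)$ and $P=P_{\xi,y_0}$. If $U\subset X$ is a small ball around $\xi$, then
\begin{equation}\label{eq:inj}
x\mapsto(D_yc(x,y),Px)\quad\text{is injective on $U$, for each }y\in T(U).
\end{equation}
By \eqref{eq:foc} and \eqref{eq:inj}, the continuous map $H(x)=(T(x),Px)$ is injective on $U$. Its target has dimension $m$, so $H(U)$ is open by invariance of domain. Hence $y_0$ is interior to $S$.

If $x\in X_=(y_0,p(y_0))$ is close to $\xi$, then $(y_0,Px)=H(\tilde x)$ for some $\tilde x\in U$. By \eqref{eq:foc} and \eqref{eq:inj}, $\tilde x=x$. So $T^{-1}(y_0)$ is both open and closed in $X_=(y_0,p(y_0))$, and equals this set when it is connected. Since $Dv(y_0)=p(y_0)$ by \eqref{eq:taylor}, condition \eqref{eq:nested} then holds throughout $T(X)$.
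\end{proof}

\subsection{A bound on the dimensions}

\begin{definition}\label{def:contact}
A domain $X=\{\rho>0\}$ of class $C^2$ has \emph{quadratic contact} for $c$ if the following holds. Whenever $y\in\bar Y$ and the restriction of $\rho$ to a level set of $D_yc(\cdot,y)$ has a local maximum at a point of $\partial X$, the Hessian of this restriction is negative definite there.
\end{definition}

For an affine cost the level sets are affine subspaces, so every uniformly convex domain has quadratic contact.

\begin{theorem}\label{thm:dim}
Let $\nu$ be an interior minimizer of \eqref{eq:hedonic}. Assume that $c_1$ is curved, that $X_1$ is of class $C^{1,\alpha}$, and that $(c_1,\mu_1,\nu)$ is nested. Assume also one of the following.
\begin{enumerate}
\item[(A)] $c_2$ is curved, $X_2$ has quadratic contact for $c_2$, and $(c_2,\mu_2,\nu)$ is nested.
\item[(B)] $c_2(x,y)=V(y)-x\cdot\phi(y)$ is affine, $X_2$ is uniformly convex, and for some unit vector $e$ the function $e\cdot\phi$ has no critical point in $\bar Y$.
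\end{enumerate}
Then $m_2\le n+2m_1/\alpha$.
\end{theorem}

In (B) the sellers' problem need not be nested. For $n=1$, the condition on $\phi$ is single crossing in one direction of the type space.

\begin{proof}
In each case we find $y_0\in S$ such that
\begin{equation}\label{eq:upper}
\nu(B_r(y_0))\le Cr^{\,n+(m_2-n)/2}\qquad\text{for small }r .
\end{equation}
Theorem \ref{thm:mass}, applied to $(c_1,\mu_1,\nu)$, then gives $(m_2-n)/2\le m_1/\alpha$. For the rest of the proof we drop the index $2$.

\emph{Case (A).} Take $y_0\in\partial S$ and set $p_0=p(y_0)$. We claim that $X_=(y_0,p_0)$ is empty. Suppose that it contains a point $x_0$, and choose $y_j\in G$ converging to $y_0$. The points
\[
x_j=\Phi_{x_0,y_j}\big(p(y_j)-D_yc(x_0,y_j),\,0\big)
\]
converge to $x_0$. For large $j$ they lie in $X_=(y_j,p(y_j))=L_{y_j}$. So $(x_j,y_j)\in\Gamma$, and hence $(x_0,y_0)\in\Gamma$. By Lemma \ref{lem:cross}, $T$ may be taken continuous, with $T(x_0)=y_0$. This contradicts Lemma \ref{lem:open} and proves the claim.

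Thus the compact set $Z=\{x\in\bar X:D_yc(x,y_0)=p_0\}$ lies in $\partial X$. Each $\xi\in Z$ maximizes $\rho$ on the level set through $\xi$. By quadratic contact,
\[
\rho(\Phi_{\xi,y_0}(q,z))\le C|q|-C^{-1}|z|^2
\]
for small $(q,z)$. Cover $Z$ by finitely many neighbourhoods in which such an inequality holds.

For almost every $x$ with $T(x)\in B_r(y_0)$, Lemma \ref{lem:price} gives $|D_yc(x,y_0)-p_0|\le Cr$. If $r$ is small, such an $x$ lies in one of the chosen neighbourhoods. Its coordinates there satisfy $|q|\le Cr$ by \eqref{eq:chart}, and $|z|\le C\sqrt r$ because $\rho(x)>0$. Since $\bar\mu$ is bounded, \eqref{eq:upper} follows.

\emph{Case (B).} Let $y_0$ maximize $g=e\cdot\phi$ on $S$. We first show that
\begin{equation}\label{eq:layer}
\dist(x,\partial X)\le C|y-y_0|\qquad\text{if }y\in S,\ (x,y)\in\Gamma .
\end{equation}
Let $s=\dist(x,\partial X)$, which we may assume positive, and put $x'=x+se\in\bar X$. Then $c(x',\cdot)=c(x,\cdot)-sg$. Choose $y''\in S$ with $(x',y'')\in\Gamma$. We have
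\[
u(x')=c(x,y'')-v(y'')-sg(y'')\ge u(x)-sg(y_0).
\]
For an upper bound, test with $y'=y+\varepsilon s\,Dg(y)$, which lies in $Y$ if the constant $\varepsilon>0$ is small. By \eqref{eq:foc} and \eqref{eq:taylor}, $c(x,y')-v(y')\le u(x)+C|y'-y|^2$. Expanding $g$ as well,
\[
u(x')\le c(x,y')-v(y')-sg(y')\le u(x)-sg(y)-(\varepsilon-C\varepsilon^2)s^2|Dg(y)|^2 .
\]
Fix $\varepsilon$ with $C\varepsilon\le\frac12$. As $|Dg|$ is bounded below, the two estimates give $s\le C(g(y_0)-g(y))$, which implies \eqref{eq:layer}.

The cell $\{x\in\bar X:(x,y)\in\Gamma\}$ is the intersection of $\bar X$ with a family of half-spaces, so it is convex. By uniform convexity, the midpoint of two points $x,\tilde x\in\bar X$ is at distance at least $C^{-1}|x-\tilde x|^2$ from $\partial X$. Hence, by \eqref{eq:layer}, the cell of $y\in S$ has diameter at most $C|y-y_0|^{1/2}$.

Let $P$ be the orthogonal projection onto $\ker D\phi(y_0)^{\top}$. By Fubini's theorem, the compact set
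\[
E=\{(y,Px):\ y\in S,\ |y-y_0|\le r,\ (x,y)\in\Gamma\}
\]
has $m$-dimensional measure at most $Cr^{n+(m-n)/2}$. For small $r$, the point $x$ is recovered from $(y,z)\in E$ by solving the uniformly invertible linear system
\[
D\phi(y)^{\top}x=DV(y)-p(y),\qquad Px=z .
\]
By Lemma \ref{lem:price}, the solution is a Lipschitz function of $(y,z)$, with a constant independent of $r$. The image of $E$ under this function contains $T^{-1}(B_r(y_0))$ up to a null set. This proves \eqref{eq:upper}.
\end{proof}

Suppose that all $N$ costs are curved and all domains have quadratic contact. By case (A), an interior minimizer can be nested for every population only if
\[
\max_i m_i\le2\min_i m_i+n .
\]
Case (B) shows which side fails: it is the population with fewer characteristics.

\begin{corollary}\label{cor:disc}
Let $c_1$ be affine and curved, let $X_1$ be convex and $C^2$, and assume (B). If $m_2>2m_1+n$ and $\nu$ is an interior minimizer, then $T_1$ does not agree almost everywhere with any continuous map on $X_1$.
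\end{corollary}

\begin{proof}
The sets $X^1_=(y,p)$ are convex. If $T_1$ were continuous, $(c_1,\mu_1,\nu)$ would be nested by Lemma \ref{lem:open}. This contradicts Theorem \ref{thm:dim} with $\alpha=1$.
\end{proof}

\begin{example}
We modify the hedonic example of \cite[Section 4]{NP}. Let $Y=(-3,3)$. The buyers $(t,a)$ fill a disk in $(0,1)^2$ and have cost $\frac12ty^2-ay$. The sellers fill a ball in $(0,1)^{m_2}$ and have cost $\frac12y^2-I(x)y$, where $I(x)$ is the mean of the coordinates of $x$. The joint cost is minimized at $(a+I(x))/(1+t)\in[0,2]$, so every minimizer is interior. If $m_2\ge6$, the buyers' choice is a discontinuous function of their type, for all densities bounded above and below.
\end{example}

\subsection{Sharpness of the bound}

\begin{theorem}\label{thm:sharp}
Let $m_1,m_2>n\ge1$ and $0<\alpha\le1$ satisfy $m_2\le n+2m_1/\alpha$. There is a problem \eqref{eq:hedonic} with $N=2$ and these dimensions which satisfies all hypotheses of Theorem \ref{thm:dim}, including both (A) and (B). The costs and the source densities are real analytic, $X_1$ is convex, and $X_2$ is a ball. If $m_2\le2m_1+n$ then $X_1$ is of class $C^2$, and if $m_2=2m_1+n$ it is a ball.
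\end{theorem}

\begin{proof}
Put $d=m_2-n$, and abbreviate $Q=1+|y|^2$ and $w=1-|y|^2$. Take $Y$, $\nu$ and $(X_1,\mu_1,c_1)$ from Example \ref{ex:pencil}, with $m=m_1$ and $\beta=2m_1/d\ge\alpha$. Then $X_1$ has the stated properties, and by \eqref{eq:pencil}
\[
\bar\nu(y)=C_0\,w^{d/2}Q^{-n-d/2}\qquad\text{on }B_1(0).
\]
For the sellers, write $x=(a,t,b)\in\R^n\times\R\times\R^{d-1}$ and set
\[
X_2=\{|a|^2+(t-\sqrt2)^2+|b|^2<1\},\qquad c_2(x,y)=\tfrac12t|y|^2-a\cdot y .
\]
This cost is curved by Example \ref{ex:curved}, and (B) holds with $e=e_1$. Since $t>0$ on $\bar X_2$, the unique minimizer of $c_2(x,\cdot)$ is $T_2(x)=a/t$.

Substitute $a=ty$, which has Jacobian $t^n$. The inequality defining $X_2$ becomes
\[
Q\,(t-\sqrt2/Q)^2+|b|^2<w/Q .
\]
In particular $T_2(X_2)=B_1(0)$. Now put $t=(\sqrt2+\sqrt w\,\zeta_1)/Q$ and $b=\sqrt{w/Q}\,\zeta'$, where $\zeta=(\zeta_1,\zeta')$ ranges over the unit ball of $\R^d$. We find that $T_2$ pushes Lebesgue measure on $X_2$ forward to the density
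\[
w^{d/2}\,Q^{-n-(d+1)/2}R(w),\qquad R(w)=\int_{|\zeta|<1}(\sqrt2+\sqrt w\,\zeta_1)^n\,d\zeta .
\]
Odd powers of $\zeta_1$ integrate to zero, so $R$ is a polynomial in $w$, and it is positive on $[0,1]$. Define
\[
\bar\mu_2(x)=C_0\,\frac{\sqrt{1+|T_2(x)|^2}}{R(1-|T_2(x)|^2)} .
\]
This function is real analytic and positive on $\bar X_2$, and $(T_2)_\#\mu_2=\nu$.

Under $T_1$ and $T_2$ every agent is sent to the good of least cost. So $\nu$ minimizes each term of \eqref{eq:hedonic} separately. Its support is $\bar B_1(0)\subset Y$. The buyers' model is nested by Example \ref{ex:pencil}. For the sellers, $u_2=\min_yc_2(\cdot,y)$ and $v_2=0$ on $B_1(0)$. Since $X^2_=(y,0)=\{x\in X_2:a=ty\}=T_2^{-1}(y)$, their model is nested too.
\end{proof}

\section{One dimensional goods}\label{sec:oned}

We now take $N=2$ and $Y=(\underline y,\bar y)\subset\R$, as in \cite[Section 4]{NP}. We fix domains $X_i$ of class $C^2$ and measures $\mu_i$, and let the costs vary. Let $\mathcal C$ be the set of pairs $(c_1,c_2)$ of twisted, non-degenerate costs such that, for all $x_i\in\bar X_i$, the function $f=c_1(x_1,\cdot)+c_2(x_2,\cdot)$ satisfies
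\[
f''>0\ \text{ on }\bar Y,\qquad f'(\underline y)<0<f'(\bar y).
\]
We use the norms of $C^3(\bar X_i\times\bar Y)$, for which $\mathcal C$ is open.

Let $[\underline K_i(y),K_i(y)]$ be the range of $\partial_yc_i(\cdot,y)$ on $\bar X_i$. Write
\[
X^i_\ge(y,k)=\{x\in X_i:\partial_yc_i(x,y)\ge k\},
\]
and define $X^i_>(y,k)$ likewise. The functions $K_1+K_2$ and $\underline K_1+\underline K_2$ are Lipschitz, strictly increasing, and change sign in $Y$. Denote their zeros by $y_-$ and $y_+$ respectively, so that $y_-<y_+$. For each $y\in(y_-,y_+)$ there are unique numbers $k_1(y)=-k_2(y)$ such that
\[
\mu_1\big(X^1_\ge(y,k_1(y))\big)=\mu_2\big(X^2_\ge(y,k_2(y))\big)=:M(y)\in(0,1).
\]
Following \cite{NP}, the pair is \emph{hedonically nested} if
\begin{equation}\label{eq:hn}
X^i_\ge(y,k_i(y))\subset X^i_>(y',k_i(y'))\qquad\text{for }y_-<y<y'<y_+,\ i=1,2 .
\end{equation}
In that case $M$ is the distribution function of a minimizer, and both models are nested \cite[Theorem 25 and Proposition 2]{NP}.

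\begin{theorem}\label{thm:generic}
Let $2\le m_1\le m_2$.
\begin{enumerate}
\item[(i)] If $m_2>2m_1+1$, the hedonically nested pairs form a nowhere dense subset of $\mathcal C$.
\item[(ii)] Suppose that $m_2\le2m_1+1$, that the $X_i$ are uniformly convex, and that the $\bar\mu_i$ are continuous. Let $I_i:\bar X_i\to Y$ be non-constant affine functions. Then every pair sufficiently close to $c_i^0(x,y)=\frac12(y-I_i(x))^2$, $i=1,2$, belongs to $\mathcal C$ and is hedonically nested.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Let $Z_i$ be the set of maximizers of $\partial_yc_i(\cdot,y_-)$ on $\bar X_i$. By non-degeneracy, $Z_i\subset\partial X_i$. Let $\mathcal O\subset\mathcal C$ consist of the pairs with the following two properties.
\begin{enumerate}
\item[(a)] At each $\xi\in Z_1$, the vector $D_x\partial_y^2c_1(\xi,y_-)$ is not normal to $\partial X_1$.
\item[(b)] Each $\xi\in Z_2$ is a non-degenerate maximum of $\partial_yc_2(\cdot,y_-)|_{\partial X_2}$.
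\end{enumerate}
The point $y_-$ depends continuously on the pair, and limits of maximizers are maximizers. Since (a) and (b) involve derivatives of order at most three, $\mathcal O$ is open.

To see that it is dense, pick $\xi_i\in Z_i$ and subtract $\varepsilon(y-y_-)|x-\xi_i|^2$ from $c_i$. This changes neither $K_i(y_-)$ nor $y_-$. It makes $Z_i=\{\xi_i\}$ and gives (b). If (a) fails, add $\varepsilon(y-y_-)^2\,\eta\cdot x$ to $c_1$, where $\eta\ne0$ is tangent to $\partial X_1$ at $\xi_1$. This gives (a) and leaves $\partial_yc_1(\cdot,y_-)$ unchanged.

It remains to show that no pair in $\mathcal O$ is hedonically nested. Suppose that one is. We estimate $M(y)$ from both sides at $y=y_-+s$, for small $s>0$.

\emph{Upper bound.} The numbers $K_i(y)-k_i(y)$ are non-negative, and their sum is $(K_1+K_2)(y)\le Cs$. Hence
\begin{equation}\label{eq:k}
|k_i(y)-K_i(y_-)|\le Cs .
\end{equation}
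So every $x\in X^2_\ge(y,k_2(y))$ satisfies $K_2(y_-)-\partial_yc_2(x,y_-)\le Cs$, and is therefore close to a point $\xi$ of $Z_2$. By (b), $Z_2$ is finite. Near $\xi$, write $x=\psi(z)-h\mathbf n$ with $h>0$. Here $\psi$ parametrizes $\partial X_2$, with $\psi(0)=\xi$, and $\mathbf n$ is the outward normal at $\xi$. The vector $D_x\partial_yc_2(\xi,y_-)$ is a positive multiple of $\mathbf n$, so (b) gives
\[
K_2(y_-)-\partial_yc_2(x,y_-)\ge C^{-1}(h+|z|^2).
\]
Thus $h+|z|^2\le Cs$, and $M(y)\le Cs^{(m_2+1)/2}$.

\emph{Lower bound.} Take $y_j\downarrow y_-$ and $x_j\in X^1_\ge(y_j,k_1(y_j))$. By \eqref{eq:k}, a subsequence of $x_j$ converges to some $\xi\in Z_1$. Passing to the limit in \eqref{eq:hn} gives
\[
\partial_yc_1(\xi,y)\ge k_1(y)\qquad\text{for all }y\in(y_-,y_+).
\]
By (a), there is a $C^2$ curve $\gamma$ in $\partial X_1$, with $\gamma(0)=\xi$, such that the $C^2$ function $F(\sigma,s)=\partial_yc_1(\gamma(\sigma),y_-+s)$ has $b:=F_{\sigma s}(0,0)>0$. Also $F_\sigma(0,0)=0$, since $\xi$ is a maximizer. For a small fixed $\varepsilon>0$ and all small $s$,
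\begin{equation}\label{eq:height}
K_1(y)-k_1(y)\ge F(\varepsilon s,s)-F(0,s)\ge\big(\tfrac12b\varepsilon-C\varepsilon^2\big)s^2\ge\tfrac14b\varepsilon s^2 .
\end{equation}
Let $\xi_y\in\partial X_1$ maximize $\partial_yc_1(\cdot,y)$. As $X_1$ is $C^2$, it contains a ball tangent at $\xi_y$ whose radius $R$ is independent of $y$. A point $x$ of this ball at distance $h$ from the tangent plane satisfies $|x-\xi_y|^2\le2Rh$. The gradient of $\partial_yc_1(\cdot,y)$ at $\xi_y$ is normal to that plane, so $\partial_yc_1(x,y)\ge K_1(y)-Ch$. By \eqref{eq:height}, the set $X^1_\ge(y,k_1(y))$ contains a cap of the ball of height $s^2/C$. Hence $M(y)\ge C^{-1}s^{m_1+1}$.

Letting $s\to0$ in the two bounds gives $m_2+1\le2(m_1+1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of (ii)]
The pair $(c_1^0,c_2^0)$ belongs to the open set $\mathcal C$. Let $\|c_i-c_i^0\|_{C^3}\le\varepsilon$. For small $\varepsilon$, all constants below, including those implicit in $\asymp$, are independent of $\varepsilon$, of the costs, and of $y\in(y_-,y_+)$.

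\emph{Size of the level sets.} After a rotation, $I_i$ depends only on the first coordinate. Consider the map which replaces this coordinate by $\partial_yc_i(x,y)$ and keeps the others. It is $C^2$-close to an invertible affine map with a fixed linear part. So it takes $\bar X_i$ onto a convex body whose principal curvatures lie between two positive constants. The level sets become parallel hyperplane sections.

By Blaschke's rolling theorem \cite[Section 3.2]{Schneider}, this body has an inscribed and a circumscribed ball, of fixed radii, tangent at each boundary point. Let $t_i$ be the distance from $k_i(y)$ to the nearer endpoint of $[\underline K_i(y),K_i(y)]$. Compare the body with the circumscribed balls at its two extreme points, and with the convex hull of the two inscribed balls there. This shows that the section at level $k_i(y)$ contains, and is contained in, disks of radius comparable to $\sqrt{t_i}$.

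Write $L^i=X^i_=(y,k_i(y))$ and $\tau=\min\{M(y),1-M(y)\}$. Integrating the areas of the sections gives $\tau\asymp t_i^{(m_i+1)/2}$. Therefore
\begin{equation}\label{eq:sections}
\diam L^i\le C\tau^{\frac1{m_i+1}},\qquad
\mathcal H^{m_i-1}(L^i)\asymp\tau^{1-\frac2{m_i+1}} .
\end{equation}

\emph{Motion of the level sets.} We use the computation in \cite[Section 4.1]{NP}. Set
\[
A_i=\int_{L^i}\frac{\partial_y^2c_i}{|D_x\partial_yc_i|}\,\bar\mu_i\,d\mathcal H^{m_i-1},
\qquad
B_i=\int_{L^i}\frac{\bar\mu_i}{|D_x\partial_yc_i|}\,d\mathcal H^{m_i-1}.
\]
The densities are continuous, and the level sets meet $\partial X_i$ transversally. By the coarea formula, $\mu_i(X^i_\ge(y,k))$ is thus $C^1$ near $(y,k_i(y))$, with partial derivatives $A_i$ and $-B_i$ at that point. Let $\{i,j\}=\{1,2\}$. The implicit function theorem gives $k_i\in C^1$ and
\[
k_i'=\frac{A_i-A_j}{B_1+B_2}.
\]
We have $|\partial^2_yc_i-1|+|D_x\partial_y^2c_i|\le C\varepsilon$ for both indices. So, for $x\in L^i$ and small $\varepsilon$,
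\begin{align*}
(B_1+B_2)\big(\partial_y^2c_i(x,y)-k_i'(y)\big)
&=\big(\partial_y^2c_i(x,y)B_i-A_i\big)+\big(\partial_y^2c_i(x,y)B_j+A_j\big)\\
&\ge-C\varepsilon\,B_i\diam L^i+B_j .
\end{align*}
The inequality $m_j\le2m_i+1$ holds for both choices of $i$. Together with \eqref{eq:sections} and $\tau<1$, it gives
\[
\frac{B_j}{B_i}\ge C^{-1}\tau^{\frac2{m_i+1}-\frac2{m_j+1}}
\ge C^{-1}\tau^{\frac1{m_i+1}}\ge C^{-1}\diam L^i .
\]
Hence $\partial_y^2c_i(x,y)>k_i'(y)$ on $L^i$ when $\varepsilon$ is small.

For fixed $x\in X_i$, the $C^1$ function $y\mapsto\partial_yc_i(x,y)-k_i(y)$ therefore has a positive derivative at each of its zeros. If it is non-negative at $y$, it is positive on $(y,y_+)$. This is \eqref{eq:hn}.
\end{proof}

\begin{remark}
With $\varepsilon=0$, the proof of (ii) does not use the bound on the dimensions. So, for uniformly convex domains and continuous densities, the index pair $(c_1^0,c_2^0)$ is always hedonically nested. For $2\le m_1\le m_2$, this persists under all small perturbations of the costs if and only if $m_2\le2m_1+1$. For $n\ge2$, Theorems \ref{thm:dim} and \ref{thm:sharp} settle the existence of nested markets under their hypotheses, but we do not know in which dimensions nestedness is stable.
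\end{remark}

\begin{thebibliography}{99}

\bibitem{AOP} O.~Abdul Halim, D.~Omarov and B.~Pass. Semi-discrete multi-to-one dimensional variational problems. arXiv:2508.09490, 2025.

\bibitem{BC} A.~Blanchet and G.~Carlier. Optimal transport and Cournot--Nash equilibria. \emph{Math. Oper. Res.}, 41:125--145, 2016.

\bibitem{CFM} L.~A. Caffarelli, M.~Feldman and R.~J. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. \emph{J. Amer. Math. Soc.}, 15:1--26, 2002.

\bibitem{CE} G.~Carlier and I.~Ekeland. Matching for teams. \emph{Econom. Theory}, 42:397--418, 2010.

\bibitem{CMN} P.-A. Chiappori, R.~J. McCann and L.~P. Nesheim. Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. \emph{Econom. Theory}, 42:317--354, 2010.

\bibitem{CMP} P.-A. Chiappori, R.~J. McCann and B.~Pass. Multi-to one-dimensional optimal transport. \emph{Comm. Pure Appl. Math.}, 70:2405--2444, 2017.

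\bibitem{Ekeland} I.~Ekeland. An optimal matching problem. \emph{ESAIM Control Optim. Calc. Var.}, 11:57--71, 2005.

\bibitem{FF} A.~Fathi and A.~Figalli. Optimal transportation on non-compact manifolds. \emph{Israel J. Math.}, 175:1--59, 2010.

\bibitem{MP} R.~J. McCann and B.~Pass. Optimal transportation between unequal dimensions. \emph{Arch. Ration. Mech. Anal.}, 238:1475--1520, 2020. Numbering as in arXiv:1805.11187.

\bibitem{NP} L.~Nenna and B.~Pass. Variational problems involving unequal dimensional optimal transport. \emph{J. Math. Pures Appl.}, 139:83--108, 2020. Numbering as in arXiv:1904.00939.

\bibitem{NPnote} L.~Nenna and B.~Pass. A note on Cournot--Nash equilibria and optimal transport between unequal dimensions. arXiv:2209.14888, 2022.

\bibitem{Pass} B.~Pass. Regularity of optimal transportation between spaces with different dimensions. \emph{Math. Res. Lett.}, 19:291--307, 2012.

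\bibitem{Santambrogio} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\end{thebibliography}

\end{document}
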